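\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\dom}{Dom}
\DeclareMathOperator{\inte}{Int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vw}{V'_{\mathrm{wk}}}

\title{Nonsmooth Lyapunov pairs up to the boundary\\ for first-order evolution differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adly, Hantoute and Th\'era gave a proximal criterion for Lyapunov pairs of a maximally monotone inclusion in a Hilbert space. It applies inside the domain of the operator, under weak continuity assumptions. When that domain has nonempty relative interior, we characterize \emph{all} lower semicontinuous Lyapunov pairs on its whole closure. The criterion is pointwise, uses only the data, and tests only the proximal subgradients that point into the domain. It needs no weak semicontinuity, no bound on the operator near the boundary and no compatibility between the function and the domain. We also obtain exact criteria for an arbitrary operator when the function is finite only on its domain, and for a subdifferential when the function is finite only on the energy domain. For every unbounded nonnegative self-adjoint operator, no pointwise proximal criterion can cover all functions. For the heat equation on an interval, the energy domain is the exact threshold in the scale of fractional domains.

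\medskip
\noindent\textbf{Keywords} Evolution differential inclusion, maximally monotone operator, Lyapunov pair, invariant set, proximal subdifferential, smooth variational principle.

\noindent\textbf{Mathematics Subject Classification} 37B25, 47J35, 34G25, 49J52
\end{abstract}

\section{Introduction}

Mechanical systems with contact, circuits with ideal diodes and gradient flows of singular energies all evolve in a closed convex set. On its boundary the velocity may jump or become infinite. The functions used to study their stability are often nonsmooth as well; the indicator function of a set of safe states is one example. A stability test for these systems must therefore handle nonsmooth functions at boundary points.

We consider, in a real Hilbert space $H$, the inclusion
\begin{equation}\label{id}
\dot x(t)\in F(x(t))-Ax(t),\qquad x(0)\in C:=\cl(\dom A).
\end{equation}
Here $A:H\rightrightarrows H$ is maximally monotone, and $F:C\rightrightarrows H$ is Lipschitz continuous with nonempty, bounded, closed and convex values. The main case is a single-valued Lipschitz mapping $F=\{f\}$. Given lower semicontinuous (lsc) functions $V$ and $W\ge0$ and a number $a\ge0$, we ask whether the solutions satisfy
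\begin{equation}\label{vw}
e^{at}V(x(t))+\int_0^tW(x(\tau))\,d\tau\le V(x(0)).
\end{equation}
If they do, $(V,W)$ is called an $a$-Lyapunov pair.

The question goes back to Pazy \cite{Pazy}. Kocan \& Soravia \cite{KS} answered it through viscosity solutions, and C\^arj\u a \& Motreanu \cite{CM} through a contingent derivative attached to $A$. Bothe \cite{Bothe} has recently treated the nonautonomous case. These general criteria involve the semigroup generated by $A$, which is seldom known. For linear $A$, Cannarsa, Da Prato \& Frankowska \cite{CDF} characterized invariant sets by means of their distance functions.

Criteria written with the data and the proximal subgradients of $V$ were developed by Adly, Hantoute \& Th\'era \cite{AHT12,AHT13} for weakly lsc functions. We start from the main theorem of \cite{AHT13}, which concerns the condition
\begin{equation}\label{old}
\sup_{\xi\in\partial_PV(y)}\ \inf_{v\in Ay}\ip{\xi}{f(y)-v}+aV(y)\le-W(y).
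\end{equation}
It is stated for a region in which $\dom V$ lies in $\inte(\dom A)$, and for $V$ weakly lsc, bounded below and weakly continuous on a ball.

Three later works are closest to ours. Adly, Hantoute \& Nguyen \cite{AHN18} removed weak lower semicontinuity, with criteria that rest on bounds for the minimal section of $A$. In \cite{AHN20} they treated set-valued $F$ in $\R^n$. Their characterization of strongly invariant sets $S$ needs no such bounds, but assumes that
\begin{equation}\label{proj}
\text{every nearest point in $S$ to a point of $\dom A$ belongs to $\dom A$}
\end{equation}
(compare Barbu \& Pavel \cite{BP}). Saoud, Th\'era \& Dao \cite{STD} give sufficient conditions in $\R^n$ when $A$ is the sum of a bounded mapping and a normal cone.

Our main result, Theorem \ref{main}, needs none of these side conditions. For $F=\{f\}$ and $\inte(\dom A)\neq\emptyset$, it says that lsc functions $V,W$ with $\dom V\subset C$ form an $a$-Lyapunov pair if and only if
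\[
\inf_{v\in Ay}\ip{\xi}{f(y)-v}+aV(y)\le-W(y)
\]
whenever $y\in\dom V$, $\xi\in\partial_PV(y)$ and $y+s\xi\in\inte C$ for some $s>0$. At a point $y\notin\dom A$ the infimum is $+\infty$, so the requirement is that no proximal subgradient point into $\inte C$. The theorem also holds locally, has a primal form, and covers every maximally monotone operator in finite dimensions. Theorem \ref{nointerior} gives exact criteria with no interiority assumption, when $\dom V\subset\dom A$, or when $A=\partial\varphi$ and $\dom V\subset\dom\varphi$. Theorem \ref{nogo} shows that some restriction of this kind is unavoidable.

The paper is arranged as follows. Section 2 collects the tools, including a variational principle whose centers move along solutions. Section 3 proves the characterizations. Section 4 applies them to invariant sets and examines their sharpness.

\section{Notation and main tools}

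We write $B_\rho(y)$ for the open ball with center $y$ and radius $\rho$. For $S\subset H$, we write $\co S$ for its convex hull, $\mathrm I_S$ for its indicator function, $d(\cdot,S)$ for its distance function and $\pi_S(z)$ for the set of its nearest points to $z$. We agree that $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The Lipschitz constant of $F$ for the Hausdorff distance is $L$.

The set $C$ is convex, and $\mathrm N_C(y)$ is its normal cone. Let $H_0$ be the closed linear span of $C-C$. For subsets of $C$, the symbol $\ri$ denotes the interior relative to the closed affine hull of $C$. The cone of \emph{inward directions} at $y\in C$ is
\[
K(y):=\{s(z-y)\mid s>0,\ z\in\ri C\}.
\]

Let $\mathcal F(H)$ be the set of proper lsc functions $H\to\R\cup\{+\infty\}$. Take $V\in\mathcal F(H)$ and $y\in\dom V$. We write $\xi\in\partial_PV(y)$ if, for some $\sigma\ge0$ and all $z$ near $y$,
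\[
V(z)\ge V(y)+\ip{\xi}{z-y}-\sigma\|z-y\|^2 .
\]
Replacing the last term by $o(\|z-y\|)$ defines the Fr\'echet subdifferential $\partial_FV(y)\supset\partial_PV(y)$. The Dini derivative $V'(y;e)$ is the infimum of the numbers
\[
\liminf_k\,\frac{V(y+t_ke_k)-V(y)}{t_k}
\]
over all sequences $t_k\to0^+$ and $e_k\to e$. Allowing weak convergence $e_k\rightharpoonup e$ defines $\Vw(y;e)$. Weakly convergent sequences are bounded, so
\begin{equation}\label{dini}
\ip{\xi}{e}\le\Vw(y;e)\le V'(y;e)\qquad\text{for all }\xi\in\partial_FV(y).
\end{equation}
For a closed set $S$ and $y\in S$, we denote by $\mathrm T_S(y)$ the contingent cone and put $\mathrm N^P_S(y):=\partial_P\mathrm I_S(y)$. One has $\xi\in\mathrm N_S^P(y)$ if and only if $\ip{\xi}{z-y}\le\sigma\|z-y\|^2$ for some $\sigma\ge0$ and all $z\in S$. This is also equivalent to $y\in\pi_S(y+s\xi)$ for all small $s>0$; see \cite{CLSW}.

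For $\delta\ge0$, the enlargement of $A$ in the sense of \cite{BIS} is
\[
A^\delta y:=\{v\in H\mid \ip{v-z^*}{y-z}\ge-\delta\ \text{ for all }(z,z^*)\in A\}\supset Ay .
\]
For convex $\varphi\in\mathcal F(H)$ and $y\in\dom\varphi$, let $\partial_\delta\varphi(y)$ be the set of $v$ such that $\varphi\ge\varphi(y)+\ip{v}{\cdot-y}-\delta$. Adding two subgradient inequalities gives $\partial_\delta\varphi(y)\subset(\partial\varphi)^\delta y$. For $\delta>0$, the support function of $\partial_\delta\varphi(y)$ at $\xi$ equals $\inf_{s>0}(\varphi(y+s\xi)-\varphi(y)+\delta)/s$; see \cite[Section 2.4]{Zal}. Hence
\begin{equation}\label{Dphi}
D\varphi(y;\xi):=\inf_{s>0}\frac{\varphi(y+s\xi)-\varphi(y)}{s}
=\inf_{\delta>0}\ \sup_{v\in\partial_\delta\varphi(y)}\ip{\xi}{v}.
\end{equation}

Next, for a forcing term $g\in L^1(s,T;H)$, consider
\begin{equation}\label{forced}
\dot x(t)\in g(t)-Ax(t),\qquad t\in[s,T].
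\end{equation}
A \emph{strong solution} is continuous on $[s,T]$, locally absolutely continuous on $(s,T)$, and satisfies \eqref{forced} almost everywhere. A \emph{weak solution} is a uniform limit of strong solutions whose forcing terms converge to $g$ in $L^1$. We use the following facts from \cite[Theorems 3.1, 3.4, 3.6 and Lemma 3.1]{Brezis}.
\begin{itemize}
\item[(P1)] For each $y\in C$ there is a unique weak solution with $x(s)=y$, and it takes values in $C$. Weak solutions $x,\tilde x$ with forcing terms $g,\tilde g$ satisfy
\[
\|x(t)-\tilde x(t)\|\le\|x(s)-\tilde x(s)\|+\int_s^t\|g-\tilde g\|\,d\tau .
\]
\item[(P2)] If $g\equiv w$ and $x(s)=y\in\dom A$, then $x$ has right derivative $w-\pi_{Ay}(w)$ at $s$.
\item[(P3)] If $A=\partial\varphi$, $x(s)\in\dom\varphi$ and $g\in L^2$, then $x$ is a strong solution and $\dot x\in L^2(s,T;H)$.
\end{itemize}
A \emph{solution of \eqref{id}} on $[0,T]$ is a weak solution of \eqref{forced} for some $g$ with $g(t)\in F(x(t))$ a.e. Such a $g$ is essentially bounded. For $F=\{f\}$ this is the usual, unique, weak solution.

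The first three lemmas are variants of standard facts: B\'enilan's integral inequality, Filippov's iteration and Rockafellar's local boundedness theorem.

\begin{lemma}\label{integral}
Let $x$ be a weak solution of \eqref{forced}, let $\delta\ge0$ and let $v\in A^\delta u$. Then, for $t\in[s,T]$,
\[
\tfrac12\|x(t)-u\|^2-\tfrac12\|x(s)-u\|^2\le\int_s^t\big(\ip{g(\tau)-v}{x(\tau)-u}+\delta\big)\,d\tau .
\]
\end{lemma}

\begin{proof}
A strong solution satisfies $g-\dot x\in Ax$, hence $\ip{\dot x}{x-u}\le\ip{g-v}{x-u}+\delta$ a.e. Integrate, and then pass to the limit in the definition of a weak solution.
\end{proof}

\begin{lemma}\label{filippov}
For $y\in C$ and $w\in F(y)$, there is a solution of \eqref{id} on $[0,1]$ with $x(0)=y$ whose forcing term $g$ is continuous and satisfies $g(0)=w$.
\end{lemma}

\begin{proof}
Put $g_0\equiv w$. Given $g_k$, let $x_k$ be the weak solution from $y$ with forcing term $g_k$, and put $g_{k+1}(t):=\pi_{F(x_k(t))}(g_k(t))$. The projections $p_1,p_2$ of a point $p$ on two closed convex sets at Hausdorff distance $r$ satisfy $\|p_1-p_2\|^2\le r(\|p-p_1\|+\|p-p_2\|)$. Projections are also nonexpansive. So each $g_k$ is continuous, and $g_k(0)=w$. For $k\ge1$, (P1) gives
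\[
\|g_{k+1}(t)-g_k(t)\|\le L\|x_k(t)-x_{k-1}(t)\|\le L\int_0^t\|g_k-g_{k-1}\|\,d\tau .
\]
Thus $\|g_{k+1}-g_k\|_\infty\le L^k\|g_1-g_0\|_\infty/k!$. The sequences $(g_k)$ and $(x_k)$ converge uniformly, and their limits have the required properties.
\end{proof}

\begin{lemma}\label{relint}
Assume that $\ri(\co\dom A)\ne\emptyset$, and let $c\in\ri C$. There are $r,M>0$ such that $Az$ contains a vector of norm at most $M$ whenever $z\in c+H_0$ and $\|z-c\|\le r$. In particular, $\emptyset\neq\ri C\subset\dom A$.
\end{lemma}

\begin{proof}
After a translation, $\dom A\subset H_0$. Maximality gives $Az+H_0^\perp=Az$. Hence $A_0z:=Az\cap H_0$ defines a maximally monotone operator in $H_0$ with the same domain as $A$. The convex hull of this domain has an interior point in $H_0$. By \cite[Proposition 2.9]{Brezis}, $\dom A_0$ and its closure then have the same interior, and $A_0$ is locally bounded there.
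\end{proof}

The last tool follows the construction of Borwein \& Preiss \cite{BoPr}, except that each center is transported by \eqref{forced}. The idea of adapting the perturbation in a variational principle to the flow is due to Tataru \cite{Tataru}. Forward-in-time Borwein--Preiss arguments, with centers transported by a linear semigroup, appear in work on path-dependent Hamilton--Jacobi equations; see Zhou \cite{Zhou}. In the form below, the perturbation is quadratic in space, so it produces an exact proximal subgradient. Its variation in time is controlled by Lemma \ref{integral}, with no bound on $A$.

\begin{lemma}\label{vp}
Let $X\subset C$ be closed and let $g\in L^1(0,T;H)$. Let $\Phi_0:[0,T]\times X\to\R\cup\{+\infty\}$ be lsc, bounded below and finite at $(0,y)$. Let $(\varepsilon_n)_{n\ge1}$ be positive and summable. Then there are $(\bar t,\bar u)\in[0,T]\times X$ and weak solutions $x_n$ of \eqref{forced} on $[\bar t,T]$ such that:
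\begin{itemize}
\item[\rm(a)] $\Phi_0(\bar t,\bar u)\le\Phi_0(0,y)$, and $\|x_n(\bar t)-\bar u\|\le2^{-n}$ for all $n$;
\item[\rm(b)] $(\bar t,\bar u)$ minimizes over $[\bar t,T]\times X$ the function
\[
\Phi(t,u):=\Phi_0(t,u)+\sum_{n\ge1}\frac{\varepsilon_n}2\|u-x_n(t)\|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $(t_0,u_0):=(0,y)$ and $\delta_n:=4^{-n}\varepsilon_n/2$. Suppose that $\Phi_{n-1}$ is defined on $[t_{n-1},T]\times X$, and let $m_{n-1}$ be its infimum. Choose $(t_n,u_n)$ in this set with
\[
\alpha_n:=\Phi_{n-1}(t_n,u_n)\le\min\{\Phi_{n-1}(t_{n-1},u_{n-1}),\ m_{n-1}+\delta_n\}.
\]
Let $x_n$ be the weak solution on $[t_n,T]$ with $x_n(t_n)=u_n$ (a single point if $t_n=T$). On $[t_n,T]\times X$, put
\[
\Phi_n(t,u):=\Phi_{n-1}(t,u)+\frac{\varepsilon_n}2\|u-x_n(t)\|^2 .
\]
Then $\Phi_n(t_n,u_n)=\alpha_n$. Hence $(\alpha_n)$ is nonincreasing, with a finite limit $\alpha\le\Phi_0(0,y)$. The sequence $(t_n)$ is nondecreasing, with a limit $\bar t$.

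For $k\ge n$ we have
\[
m_{n-1}+\frac{\varepsilon_n}2\|u_k-x_n(t_k)\|^2\le\Phi_n(t_k,u_k)\le\alpha_k\le\alpha_n\le m_{n-1}+\delta_n ,
\]
so $\|u_k-x_n(t_k)\|\le2^{-n}$. Since $x_n$ is continuous, $\limsup_{k,l}\|u_k-u_l\|\le2^{1-n}$ for every $n$. Thus $(u_k)$ converges to some $\bar u\in X$, and $\|\bar u-x_n(\bar t)\|\le2^{-n}$.

Lower semicontinuity gives $\Phi_n(\bar t,\bar u)\le\alpha$ for all $n$. Therefore $\Phi_0(\bar t,\bar u)\le\Phi(\bar t,\bar u)\le\alpha$, which proves (a). On $[\bar t,T]\times X$ we have $\Phi\ge\Phi_{n-1}\ge m_{n-1}\ge\alpha_n-\delta_n$ for all $n$. So $\Phi\ge\alpha$ there, which proves (b).
\end{proof}

\section{Local characterization of Lyapunov pairs on the closure of the domain of $A$}

Throughout this section, $O\subset H$ is open, $a\ge0$, $W:H\to[0,+\infty]$ is lsc, and $V\in\mathcal F(H)$ satisfies $\dom V\subset C$. The last condition is only a normalization: solutions stay in $C$, so $V$ can be replaced by $V+\mathrm I_C$.

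\begin{definition}
We call $(V,W)$ an \emph{$a$-Lyapunov pair for \eqref{id} in $O$} if \eqref{vw} holds for every $t>0$ and every solution $x$ on $[0,t]$ with values in $O$.
\end{definition}

For $O=H$ this is the usual global notion. We begin with a sufficient condition that is valid for every maximally monotone operator. For $c\in\dom A$ and $y\in C$, put
\[
K_c(y):=\{\alpha(c-y)+\beta(z-y)\mid\alpha,\beta>0,\ z\in C\}.
\]

\begin{proposition}\label{suff}
Fix $c\in\dom A$. Assume that
\begin{equation}\label{hyp}
\inf_{v\in A^\delta y}\ip{\xi}{w-v}+aV(y)\le-W(y)
\end{equation}
for all $y\in O\cap\dom V$, $\xi\in\partial_PV(y)\cap K_c(y)$, $w\in F(y)$ and $\delta>0$. Then every solution $x:[0,T]\to O$ of \eqref{id} satisfies
\begin{equation}\label{strongvw}
e^{aT}V(x(T))+\int_0^Te^{a\tau}W(x(\tau))\,d\tau\le V(x(0)).
\end{equation}
In particular, $(V,W)$ is an $a$-Lyapunov pair in $O$.
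\end{proposition}

\begin{proof}
Let $g$ be the forcing term of $x$. We may assume that $y:=x(0)\in\dom V$. The Lipschitz functions
\[
W_k(u):=\min\Big\{k,\ \inf_{z\in H}\big(W(z)+k\|u-z\|\big)\Big\}
\]
are nonnegative and increase to $W$, and \eqref{hyp} holds for each of them. By monotone convergence, we may assume that $W$ is Lipschitz, with constant $L_W$.

The set $x([0,T])$ is compact and $V$ is lsc. So there are $\rho>0$ and $m\ge0$ such that the closed bounded set
\[
X:=\{u\in C\mid d(u,x([0,T]))\le\rho\}
\]
lies in $O$, and $V\ge-m$ on $X$. Choose $c^*\in Ac$ and put
\[
R:=\sup_{u\in X}\|u-c\|,\qquad b:=R\,(\|g\|_\infty+\|c^*\|).
\]
Fix $\varepsilon\in(0,1]$. For $\lambda>0$, let $\kappa(t):=e^{-2Lt}/\lambda$ and define on $[0,T]\times X$
\[
\Phi_0(t,u):=e^{at}V(u)+\int_0^te^{a\tau}W(x(\tau))\,d\tau-\varepsilon(b+1)t
+\frac{\kappa(t)}2\|u-x(t)\|^2+\frac\varepsilon2\|u-c\|^2 .
\]
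Lemma \ref{vp}, with $\varepsilon_n:=2^{-n}\varepsilon$, provides $(\bar t,\bar u)$, $(x_n)$ and $\Phi$, all depending on $\lambda$. By part (a) of that lemma,
\begin{equation}\label{level}
\Phi_0(\bar t,\bar u)\le V(y)+\varepsilon R^2/2 .
\end{equation}
Hence $\bar u\in O\cap\dom V$, and $\ell:=\|\bar u-x(\bar t)\|$ satisfies
\begin{equation}\label{close}
\ell^2\le2\lambda e^{2LT}\big(V(y)+R^2/2+me^{aT}+(b+1)T\big).
\end{equation}
So, for all sufficiently small $\lambda$,
\begin{equation}\label{small}
\ell<\rho\qquad\text{and}\qquad\big(e^{aT}L_W+L(1+R)\big)\ell<\varepsilon .
\end{equation}

\medskip
\noindent\textbf{Claim}: if \eqref{small} holds, then $\bar t=T$.

Suppose that $\bar t<T$. Put $\bar\kappa:=\kappa(\bar t)$, $\mu:=\bar\kappa+2\varepsilon$ and
\[
q(t):=\bar\kappa\,(x(t)-\bar u)+\sum_{n\ge1}\varepsilon_n(x_n(t)-\bar u),\qquad
p:=q(\bar t)+\varepsilon(c-\bar u).
\]
The functions $x$ and $x_n$ have the same forcing term, so (P1) gives $\|x_n(t)-x(t)\|\le1+\ell$ on $[\bar t,T]$. Thus the series converges uniformly and $q$ is continuous. Moreover,
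\begin{equation}\label{pbound}
\|p\|\le\bar\kappa\ell+1+R .
\end{equation}

We first vary $u$. The terms of $\Phi(\bar t,\cdot)$ other than $e^{a\bar t}V$ form a quadratic function, with Hessian $\mu I$ and with gradient $-p$ at $\bar u$. Since $V=+\infty$ outside $C$, minimality gives
\[
e^{a\bar t}\big(V(u)-V(\bar u)\big)\ge\ip{p}{u-\bar u}-\frac\mu2\|u-\bar u\|^2
\qquad\text{for all }u\in B_{\rho-\ell}(\bar u).
\]
Hence $\xi:=e^{-a\bar t}p\in\partial_PV(\bar u)$. Also $q(\bar t)=(\bar\kappa+\varepsilon)(z-\bar u)$, where $z$ is a countable convex combination of $x(\bar t)$ and the points $x_n(\bar t)$. As $C$ is closed and convex, $z\in C$. Therefore $\xi\in K_c(\bar u)$, and \eqref{hyp} applies to $(\bar u,\xi)$. In particular, $A^\delta\bar u\ne\emptyset$ for every $\delta>0$.

We now vary $t$. Fix $\delta>0$ and $v\in A^\delta\bar u$. We know that $\Phi(\bar t+h,\bar u)-\Phi(\bar t,\bar u)\ge0$ for small $h>0$. Apply Lemma \ref{integral} on $[\bar t,\bar t+h]$ to $x$ and to each $x_n$, and add the results with weights $\bar\kappa$ and $\varepsilon_n$. Dividing by $h$ and using $\kappa'=-2L\kappa$, we obtain
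\begin{equation}\label{time}
\begin{split}
\varepsilon(b+1)+L\bar\kappa\ell^2\le{}&e^{a\bar t}\big(aV(\bar u)+W(x(\bar t))\big)+(\bar\kappa+\varepsilon)\delta\\
&+\limsup_{h\downarrow0}\frac1h\int_{\bar t}^{\bar t+h}\ip{g(\tau)-v}{q(\tau)}\,d\tau .
\end{split}
\end{equation}
Since $g$ is bounded and $q$ is continuous, we may replace $q(\tau)$ here by $q(\bar t)=p+\varepsilon(\bar u-c)$.

Let $w$ maximize $\ip{\cdot}{p}$ on the weakly compact set $F(\bar u)$. For a.e.\ $\tau$, the Lipschitz property of $F$ gives
\[
\ip{g(\tau)-v}{p}\le\ip{w-v}{p}+L\|x(\tau)-\bar u\|\,\|p\| ,
\]
and the definition of $A^\delta$ gives
\[
\ip{g(\tau)-v}{\bar u-c}\le\ip{g(\tau)-c^*}{\bar u-c}+\delta\le b+\delta .
\]
Inserting these two bounds in \eqref{time} yields
\[
\varepsilon+L\bar\kappa\ell^2\le e^{a\bar t}\big(\ip{\xi}{w-v}+aV(\bar u)+W(x(\bar t))\big)+L\ell\|p\|+\mu\delta .
\]
Take the infimum over $v\in A^\delta\bar u$, use \eqref{hyp}, and then let $\delta\downarrow0$. With \eqref{pbound}, this gives
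\[
\varepsilon+L\bar\kappa\ell^2\le e^{a\bar t}\big(W(x(\bar t))-W(\bar u)\big)+L\ell\|p\|
\le e^{aT}L_W\ell+L\bar\kappa\ell^2+L(1+R)\ell .
\]
This contradicts \eqref{small} and proves the claim.

\medskip
For all small $\lambda$, the claim and \eqref{level} give
\[
e^{aT}V(\bar u)+\int_0^Te^{a\tau}W(x(\tau))\,d\tau\le V(y)+\varepsilon\big(R^2/2+(b+1)T\big).
\]
By \eqref{close}, $\bar u\to x(T)$ in norm as $\lambda\downarrow0$. Since $V$ is lsc, the same inequality holds with $x(T)$ in place of $\bar u$. Letting $\varepsilon\downarrow0$ gives \eqref{strongvw}.
\end{proof}

We turn to necessary conditions. Part (b) below rests on the fact that a solution starting outside $\dom A$ leaves with infinite speed, in a direction opposite to a normal of $C$.

\begin{proposition}\label{nec}
Let $(V,W)$ be an $a$-Lyapunov pair in $O$. Let $y\in O\cap\dom V$ and $w\in F(y)$.
\begin{itemize}
\item[\rm(a)] If $y\in\dom A$, then $V'(y;w-\pi_{Ay}(w))+aV(y)\le-W(y)$.
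\item[\rm(b)] If $y\notin\dom A$ and $\ri(\co\dom A)\ne\emptyset$, then $\Vw(y;-\nu)\le0$ for some nonzero $\nu\in\mathrm N_C(y)\cap H_0$.
\item[\rm(c)] If $A=\partial\varphi$ with $\varphi\in\mathcal F(H)$ convex, and $y\in\dom\varphi$, then
\[
\inf_{v\in\partial_\delta\varphi(y)}\ip{\xi}{w-v}+aV(y)\le-W(y)\qquad\text{for all }\xi\in\partial_PV(y),\ \delta>0 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Take $x$ and $g$ from Lemma \ref{filippov}. The solution stays in $O$ for a short time. So \eqref{vw} and the lower semicontinuity of $W$ give
\begin{equation}\label{decay}
\limsup_{h\downarrow0}\frac{V(x(h))-V(y)}h\le-aV(y)-W(y).
\end{equation}

(a) By (P1), $x(h)$ differs by $o(h)$ from the solution with constant forcing term $w$. By (P2), $(x(h)-y)/h\to w-\pi_{Ay}(w)$. Now apply \eqref{decay}.

(b) For $(z,z^*)\in A$, Lemma \ref{integral} gives
\begin{equation}\label{test}
\ip{x(h)-y}{y-z}\le\tfrac12\|x(h)-z\|^2-\tfrac12\|y-z\|^2\le\int_0^h\ip{g(\tau)-z^*}{x(\tau)-z}\,d\tau .
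\end{equation}
Put $s_h:=\|x(h)-y\|$. We first show that $s_h/h\to\infty$. Otherwise $(x(h)-y)/h$ converges weakly to some $e_0$ along a sequence $h\downarrow0$. Then \eqref{test} gives $\ip{w-e_0-z^*}{y-z}\ge0$ for all $(z,z^*)\in A$. Maximality gives $w-e_0\in Ay$, which is impossible.

For small $h$, let $e_h:=(x(h)-y)/s_h$, a unit vector of $H_0$. Along a sequence $h\downarrow0$ it converges weakly to some $e\in H_0$. Dividing \eqref{test} by $s_h$ shows that $\ip{e}{y-z}\le0$ for all $z\in\dom A$. Hence $\nu:=-e\in\mathrm N_C(y)$.

To see that $e\ne0$, take $c,r,M$ as in Lemma \ref{relint}. Use \eqref{test} with $z=c-re_h$ and $\|z^*\|\le M$. The integrand is bounded independently of $h$, so
\[
\ip{e_h}{y-c}+r\le \text{const}\cdot h/s_h\to0 .
\]
Thus $\ip{e}{c-y}\ge r>0$. Finally, \eqref{decay} gives $V(y+s_he_h)-V(y)\le\text{const}\cdot h=o(s_h)$. Therefore $\Vw(y;e)\le0$.

(c) By (P3), $x$ is a strong solution and
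\begin{equation}\label{half}
\|x(h)-y\|^2\le h\int_0^h\|\dot x\|^2\,d\tau=o(h).
\end{equation}
Put $v_h:=h^{-1}\int_0^h(g-\dot x)\,d\tau$. For every $z\in H$ and a.e.\ $\tau$,
\[
\varphi(z)\ge\varphi(x(\tau))+\ip{g(\tau)-\dot x(\tau)}{z-y}+\ip{g(\tau)-\dot x(\tau)}{y-x(\tau)} .
\]
Averaging over $[0,h]$, we get
\[
\varphi(z)\ge\inf_{\tau\le h}\varphi(x(\tau))+\ip{v_h}{z-y}-\|g\|_\infty\sup_{\tau\le h}\|x(\tau)-y\|+\frac{\|x(h)-y\|^2}{2h}.
\]
Since $\varphi$ is lsc, $v_h\in\partial_\delta\varphi(y)$ for all small $h$. Also $w-v_h=(x(h)-y)/h+o(1)$ in norm. The proximal inequality for $\xi$ now gives
\[
\ip{\xi}{w-v_h}\le\frac{V(x(h))-V(y)}h+\sigma\frac{\|x(h)-y\|^2}h+o(1),
\]
and we conclude by \eqref{decay} and \eqref{half}.
\end{proof}

The two propositions combine to give the main result.

\begin{theorem}\label{main}
Assume that $\ri(\co\dom A)\ne\emptyset$; this holds if $\inte(\co\dom A)\neq\emptyset$ or if $\dim H<\infty$. Let $O\subset H$ be open, let $V\in\mathcal F(H)$ satisfy $\dom V\subset C$, let $W:H\to[0,+\infty]$ be lsc and let $a\ge0$. The following are equivalent.
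\begin{itemize}
\item[\rm(i)] $(V,W)$ is an $a$-Lyapunov pair for \eqref{id} in $O$.
\item[\rm(ii)] For all $y\in O\cap\dom V$, $\xi\in\partial_PV(y)\cap K(y)$ and $w\in F(y)$,
\[
\inf_{v\in Ay}\ip{\xi}{w-v}+aV(y)\le-W(y).
\]
\item[\rm(iii)] For all $y\in O\cap\dom V$: if $y\in\dom A$, then
\[
\sup_{\xi\in\partial_FV(y)}\ip{\xi}{w-\pi_{Ay}(w)}+aV(y)\le-W(y)\qquad\text{for all }w\in F(y);
\]
if $y\notin\dom A$, then $\partial_FV(y)\cap K(y)=\emptyset$.
\item[\rm(iv)] For all $y\in O\cap\dom V$: if $y\in\dom A$, then
\[
\inf_{v\in Ay}\Vw(y;w-v)+aV(y)\le-W(y)\qquad\text{for all }w\in F(y);
\]
if $y\notin\dom A$, then $\Vw(y;-\nu)\le0$ for some nonzero $\nu\in\mathrm N_C(y)\cap H_0$.
\end{itemize}
When they hold, every solution $x:[0,T]\to O$ satisfies \eqref{strongvw}.
\end{theorem}

\begin{proof}
We first note that the second clause of (iv) implies the second clause of (iii). Let $\nu$ be as in (iv) and let $z\in\ri C$. Then $z+r\nu\in C$ for some $r>0$, so $\ip{\nu}{z-y}\le-r\|\nu\|^2$. Hence $\ip{\nu}{\xi}<0$ for all $\xi\in K(y)$. On the other hand, \eqref{dini} gives $\ip{\nu}{\xi}\ge0$ for all $\xi\in\partial_FV(y)$.

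With this observation and \eqref{dini}, parts (a) and (b) of Proposition \ref{nec} show that (i) implies (iii) and (iv). For the same reasons, each of (iii) and (iv) implies (ii).

Assume (ii) and take $c\in\ri C$. By Lemma \ref{relint}, $c\in\dom A$. A convex combination of $c$ and a point of $C$, with positive weight on $c$, lies in $\ri C$. Hence $K_c(y)\subset K(y)$. Since $Ay\subset A^\delta y$, Proposition \ref{suff} gives \eqref{strongvw} and (i).
\end{proof}

\begin{remark}
The setting of the main theorem of \cite{AHT13} is $F=\{f\}$ and $O=B_{\bar\rho}(\bar y)\cap\{V>\bar\lambda\}$, with $O\cap\dom V\subset\inte(\dom A)$. There $K(y)=H$, and (ii) is exactly \eqref{old}.

The arXiv version of that theorem asserts \eqref{vw} for all $t\ge0$. The conclusion has to be restricted to the time before the solution leaves $O$. Indeed, let $H=\R$, $A=0$, $f\equiv1$, $V(y)=y^2$, $W=0$ and $a=0$. Then \eqref{old} holds on $(-3,-1)$, but $V(x(t))\to\infty$.

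Theorem \ref{main} gives \eqref{vw} for all times when $O=H$. It also does so when $x(0)\in O\cap\dom V$, $V\ge0$ and $V>V(x(0))$ on the boundary of $O$. In that case lower semicontinuity prevents the solution from reaching this boundary.
\end{remark}

\begin{remark}
Interior points alone do not control a solution that reaches the boundary of $C$. Take $H=\R$, $A=\mathrm N_{[0,\infty)}$, $f\equiv-1$, $V(y)=y+\mathrm I_{[0,\infty)}(y)$, $W\equiv1$ and $a=0$. Then \eqref{old} holds on $(0,\infty)$, but \eqref{vw} fails once the solution has stopped at $0$. Condition (ii) detects this at $y=0$, $\xi=1/2$.
\end{remark}

The same propositions give exact criteria with no interiority assumption.

\begin{theorem}\label{nointerior}
Let $A$ be any maximally monotone operator, and let $O,V,W,a$ be as in Theorem \ref{main}.
\begin{itemize}
\item[\rm(a)] Assume that $O\cap\dom V\subset\dom A$. Then $(V,W)$ is an $a$-Lyapunov pair in $O$ if and only if, for all $y\in O\cap\dom V$ and $w\in F(y)$,
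\[
\sup_{\xi\in\partial_PV(y)}\ \inf_{v\in Ay}\ip{\xi}{w-v}+aV(y)\le-W(y).
\]
The equivalence remains true with $V'(y;w-\pi_{Ay}(w))$ in place of the first term.
\item[\rm(b)] Assume that $A=\partial\varphi$ with $\varphi\in\mathcal F(H)$ convex, and that $O\cap\dom V\subset\dom\varphi$. Then $(V,W)$ is an $a$-Lyapunov pair in $O$ if and only if, for all $y\in O\cap\dom V$, $\xi\in\partial_PV(y)$ and $w\in F(y)$,
\[
\ip{\xi}{w}+aV(y)+W(y)\le D\varphi(y;\xi).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Proposition \ref{nec}(a), a Lyapunov pair satisfies the condition with $V'$. By \eqref{dini}, this implies the displayed condition. That condition implies \eqref{hyp}, so Proposition \ref{suff} closes the cycle.

(b) By \eqref{Dphi}, the displayed inequality is equivalent to the inequality of Proposition \ref{nec}(c) for all $\delta>0$. It is therefore necessary. It implies \eqref{hyp} because $\partial_\delta\varphi(y)\subset A^\delta y$, so it is also sufficient.
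\end{proof}

\section{Characterizations of invariant sets and sharpness of the criteria}

A nonempty closed set $S\subset C$ is \emph{invariant} if every solution of \eqref{id} that starts in $S$ remains in $S$. Equivalently, $(\mathrm I_S,0)$ is a $0$-Lyapunov pair in $H$.

\begin{corollary}\label{inv}
Assume that $\ri(\co\dom A)\ne\emptyset$. A nonempty closed set $S\subset C$ is invariant if and only if
\[
\inf_{v\in Ay}\ip{\xi}{w-v}\le0\qquad\text{for all }y\in S,\ \xi\in\mathrm N_S^P(y)\cap K(y),\ w\in F(y).
\]
If $\dim H<\infty$, then for every maximally monotone $A$ this is equivalent to the two conditions
\begin{align}
(w-Ay)\cap\mathrm T_S(y)&\ne\emptyset&&\text{for all }y\in S\cap\dom A,\ w\in F(y),\label{nag1}\\
(-\mathrm N_C(y))\cap\mathrm T_S(y)&\ne\{0\}&&\text{for all }y\in S\setminus\dom A.\label{nag2}
\end{align}
\end{corollary}

\begin{proof}
Apply (ii) and (iv) of Theorem \ref{main} to $V=\mathrm I_S$. In finite dimensions, $\Vw(y;\cdot)$ is the indicator function of $\mathrm T_S(y)$, and $\mathrm T_S(y)\subset H_0$.
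\end{proof}

Under \eqref{proj}, there is no inward proximal normal at a point $y\in S\setminus\dom A$. Indeed, such a normal $\xi$ would give $y+s\xi\in\ri C\subset\dom A$ and $y\in\pi_S(y+s\xi)$ for small $s>0$. So we recover the strong invariance criterion of \cite{AHN20} (Theorem 4.5 of the arXiv version). The next example shows that simple invariant sets can violate \eqref{proj}.

\begin{example}
In $\R^2$, let $\varphi(s,t):=\max\{s^2-\sqrt t,0\}$ for $t\ge0$, and $\varphi:=+\infty$ otherwise. Take $A=\partial\varphi$ and $f(s,t)=(2s,0)$. Then $\dom A=\{t>0\}\cup\{(0,0)\}$. For $t>0$, every element of $A(s,t)$ has the form $\beta\,(2s,-1/(2\sqrt t))$ with $\beta\in[0,1]$. Hence $S:=\{s\ge1,\ t\ge0\}$ satisfies \eqref{nag1}. It satisfies \eqref{nag2} with the vector $(0,1)$, so it is invariant. However, the nearest point in $S$ to $(0,0)\in\dom A$ is $(1,0)\notin\dom A$.
\end{example}

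In \cite{KS,AHT13}, one passes from $\dom A$ to its closure through the regularity condition $V(y)=\liminf_{\dom A\ni z\to y}V(z)$. For $V=\mathrm I_S$ it reads $S=\cl(S\cap\dom A)$. This condition cannot replace the second clause of Theorem \ref{main}(iii), even in the plane.

\begin{example}
Let $(r_n)$ enumerate the rationals of $(0,1)$, and put
\[
\psi(s):=\sum_n2^{-n}\big(|s-r_n|+|s+r_n|\big),\qquad
C:=\{(s,t)\mid|s|\le1,\ |t|\le\psi(1)-\psi(s)\}.
\]
The set $C$ is compact and strictly convex, with $0\in\inte C$. Let $S$ be its boundary. The points of $S$ with abscissa $\pm r_n$ are corners, and they form a dense subset $Q=\{q_1,q_2,\dots\}$ of $S$. Define
\[
C_n:=\co\Big(\tfrac n{n+1}C\cup\{q_1,\dots,q_n\}\Big),\qquad
\varphi:=\sum_{n\ge1}d(\cdot,C_n),\qquad A:=\partial\varphi,\qquad f:=0 .
\]
The sets $C_n$ increase, contain a common ball $B_r(0)$, and have union $\inte C\cup Q$. The function $\varphi$ is proper, convex and lsc.

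We check that $\dom A=\inte C\cup Q$. If $y\in C_N$, the terms with $n\ge N$ are nonnegative and vanish at $y$. So any subgradient at $y$ of the sum of the other terms lies in $\partial\varphi(y)$. Now let $y\in\dom\varphi$ lie in no $C_n$. Each $d(\cdot,C_n)$ is nonincreasing along the segment from $y$ to $0$. It has a unit gradient $\nu_n$ at $y$, with $\ip{\nu_n}{y}\ge\sup_{C_n}\ip{\nu_n}{\cdot}\ge r$. Hence $D\varphi(y;-y)=-\infty$ and $\partial\varphi(y)=\emptyset$.

Thus $S\cap\dom A=Q$ is dense in $S$. At $q\in Q$, the two tangent rays of $S$ generate $\mathrm T_C(q)$, so every Fr\'echet normal $\xi$ to $S$ lies in $\mathrm N_C(q)$. By (P2), $-\pi_{Aq}(0)\in\mathrm T_C(q)$, and hence $\ip{\xi}{-\pi_{Aq}(0)}\le0$. So the first clause of (iii), and with it \eqref{old}, holds on all of $S\cap\dom A$. Yet $S$ is not invariant. At a point $y\in S$ with irrational abscissa, $\mathrm T_S(y)$ is a line orthogonal to $\mathrm N_C(y)$, and \eqref{nag2} fails.
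\end{example}

For convex $S$, the following energy criterion is classical; see Br\'ezis \cite[Chapter IV]{Brezis} and Barth\'elemy \cite{Bar}. Theorem \ref{nointerior}(b) extends it to all closed subsets of the energy domain, including those for which nearest points do not always exist.

\begin{corollary}
Let $\varphi\in\mathcal F(H)$ be convex. A nonempty closed set $S\subset\dom\varphi$ is invariant for $\dot x\in-\partial\varphi(x)$ if and only if $\varphi(y)\le\varphi(z)$ whenever $z\in H$ and $y\in\pi_S(z)$.
\end{corollary}

\begin{proof}
By Theorem \ref{nointerior}(b), invariance means that $D\varphi(y;\xi)\ge0$ for all $y\in S$ and $\xi\in\mathrm N_S^P(y)$. If this holds and $y\in\pi_S(z)$, then $\varphi(z)-\varphi(y)\ge D\varphi(y;z-y)\ge0$. For the converse, take $z=y+s\xi$ and let $s\downarrow0$.
\end{proof}

We finally show that Theorems \ref{main} and \ref{nointerior} have no common extension to all operators and all functions. By a \emph{pointwise proximal criterion} for a class of closed sets we mean a set $\mathcal K\subset H\times H$ such that, for every $S$ in the class,
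\[
S\text{ is invariant}\iff(y,\xi)\in\mathcal K\ \text{ for all }y\in S,\ \xi\in\mathrm N^P_S(y).
\]
The set $\mathcal K$ may depend on the system in any way, even through its semigroup. Theorems \ref{main} and \ref{nointerior} provide such criteria. The definition does not cover conditions that also use the constant $\sigma$ of the proximal inequality, or the distance function of $S$.

\begin{theorem}\label{nogo}
Let $A$ be a nonnegative self-adjoint linear operator, and let $F=\{0\}$.
\begin{itemize}
\item[\rm(a)] A pointwise proximal criterion for all closed sets exists if and only if $A$ is bounded, that is, if and only if $\ri(\co\dom A)\ne\emptyset$.
\item[\rm(b)] Let $A=-d^2/ds^2$ in $L^2(0,\pi)$ with Dirichlet conditions, and let $\alpha>0$. A pointwise proximal criterion for the closed sets contained in $\dom A^\alpha$ exists if and only if $\alpha\ge1/2$.
\end{itemize}
Here $A^\alpha$ denotes the fractional power of $A$.
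\end{theorem}

\begin{proof}
If $A$ is bounded, Corollary \ref{inv} gives a criterion. If $\alpha\ge1/2$, Theorem \ref{nointerior}(b) gives one, with $\varphi=\frac12\|A^{1/2}\cdot\|^2$ on $\dom A^{1/2}$.

Let $A$ be unbounded. Choose $\lambda_k>0$, $k\ge1$, with $\lambda_{k+1}\ge4\lambda_k$, such that the spectral projection $P_k$ of $A$ on $[\lambda_k,2\lambda_k]$ is nonzero. These projections are mutually orthogonal. Fix $\gamma\in(1/4,1)$ and put
\[
S:=\Big\{y\in H\ \Big|\ y=\sum_kP_ky,\quad\|P_ky\|^2=\gamma^k\ \text{ for all }k\Big\}.
\]
This set is nonempty and closed. It is not invariant, since $0\notin S$ while $e^{-tA}y\to0$ for $y\in S$. For $y\in S$, the set $S_y:=\{e^{-tA}y\mid t\ge0\}\cup\{0\}$ is closed and invariant.

\medskip
\noindent\textbf{Claim}: $\mathrm N^P_S(y)\subset\mathrm N^P_{S_y}(y)$ for all $y\in S$.

Let $\sigma\ge0$ and $\ip{\xi}{z-y}\le\sigma\|z-y\|^2$ for all $z\in S$. Write $y_k:=P_ky$. Moving only the $k$-th component of $y$ on its sphere shows that $P_k\xi=-\beta_ky_k$ for some $\beta_k\in\R$; this is automatic if $P_k$ has rank one. The choice $z=y-2y_k\in S$ gives $\beta_k\le2\sigma$.

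Fix $t>0$, and let $n$ be the least index with $\lambda_nt>1$. For $k<n$ we have $\lambda_kt\le4^{k-n+1}$. Since $0\le\ip{y_k}{y_k-e^{-tA}y_k}\le\min\{1,2\lambda_kt\}\gamma^k$, we obtain
\begin{align*}
\ip{\xi}{e^{-tA}y-y}=\sum_k\beta_k\ip{y_k}{y_k-e^{-tA}y_k}
&\le2\sigma\Big(8\sum_{k<n}4^{k-n}\gamma^k+\sum_{k\ge n}\gamma^k\Big)\\
&\le2\sigma\Big(\frac8{4\gamma-1}+\frac1{1-\gamma}\Big)\gamma^n .
\end{align*}
On the other hand,
\[
\|e^{-tA}y-y\|^2\ge\|e^{-tA}y_n-y_n\|^2\ge(1-e^{-1})^2\gamma^n .
\]
So there is $\sigma'$, independent of $t$, with $\ip{\xi}{z-y}\le\sigma'\|z-y\|^2$ for $z=e^{-tA}y$. By continuity this holds on $S_y$, which proves the claim.

\medskip
Suppose that a criterion $\mathcal K$ exists. Since each $S_y$ is invariant, the claim gives $(y,\xi)\in\mathcal K$ for all $y\in S$ and $\xi\in\mathrm N_S^P(y)$. Then $S$ is invariant, a contradiction. This proves (a).

For (b) with $\alpha<1/2$, take the eigenvalues $\lambda_k=4^k$ and choose $\gamma\in(1/4,4^{-2\alpha})$. Then $\sum_k(2\lambda_k)^{2\alpha}\gamma^k<\infty$. Hence $S$ and all the sets $S_y$ lie in $\dom A^\alpha$, and the same contradiction follows.
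\end{proof}

\end{document}
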